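# Almost Greatest Machine Learnable Classes

Claude

*Autonomous unpublished manuscript*

Case and Fulk showed that every inductive inference machine can be improved to learn infinitely many more computable functions. We ask how much such improvements can amount to, counting functions by their least programs in a Kolmogorov numbering. We show that a positive fraction of the computable functions forms a class of which each machine learns only finitely many members. We also show that, for each ε > 0, a single Ex-machine learns, at infinitely many sizes, everything that any other machine learns, apart from a fraction ε. The competing machine may be behaviorally correct, may have a bounded number of anomalies, and may be replaced by a finite team. Neither "ε" nor "infinitely many" can be removed.

## 1. INTRODUCTION

One machine learns in the limit (Ex-identifies) the functions of finite support. Another learns the functions whose first values spell out a program for the function itself. No machine learns both classes [2, 4]. So the collection **Ex** of Ex-identifiable classes has no greatest member. Answering a question of Wiehagen, Case and Fulk [5] proved that it has no maximal member either, even when finite differences are ignored.

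An infinite class can, however, be a very small part of the class $\mathcal R$ of computable functions. Fix a programming system whose programs are as short as possible up to an additive constant. For $\mathcal S\subseteq\mathcal R$, let $\#_n\mathcal S$ be the number of members of $\mathcal S$ computed by one of the first $n$ programs. We call $n$ a *size*.

**Definition 1.** Let $\varepsilon\ge0$, and let $Z$ be an infinite set of sizes. A class $\mathcal G\in\mathbf{Ex}$ is *$\varepsilon$-greatest along $Z$* if every $\mathcal S\in\mathbf{Ex}$ satisfies $\#_n(\mathcal S-\mathcal G)\le\varepsilon n$ for all but finitely many $n\in Z$.

Do such classes exist for every $\varepsilon>0$? They would if repeated improvement could bring a machine close to learning all of $\mathcal R$. In Section 3 we show that it cannot: there is a fixed positive fraction that every machine misses at all large sizes (Theorem 2).

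Nevertheless the answer is yes (Theorem 3). Moreover, $\mathcal G$ can be taken $\varepsilon$-greatest for every criterion of the Case–Smith hierarchy below $\mathbf{Bc}^*$ at once, and for finite teams. Along suitable sizes, then, the non-union phenomenon and these hierarchies together account for an arbitrarily small fraction of the computable functions. Theorem 1, a counting version of the result of Case and Fulk, shows that both qualifications in Definition 1 are needed.

Section 4 compares these results with earlier work and lists some problems.

## 2. PRELIMINARIES

$\mathbb N=\{0,1,2,\dots\}$, and $K$ is the halting set. *Strings* are finite sequences of numbers, and $\sigma\subseteq\tau$ means that $\sigma$ is a prefix of $\tau$. We write $f[l]$ for $(f(0),\dots,f(l-1))$. We use the Limit Lemma freely: a function is computable from the jump of $A$ iff it is the pointwise limit of an $A$-computable approximation.

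Fix a *Kolmogorov numbering* $\varphi$ [18]. This is an acceptable numbering with the following property. For every uniformly partial computable sequence $\psi_0,\psi_1,\dots$ there are an integer $c$ and a computable $h$ such that $\varphi_{h(j)}=\psi_j$ and $h(j)<c(j+1)$. Put
$$\mathcal R_n=\mathcal R\cap\{\varphi_p:p<n\},\qquad \#_n\mathcal S=|\mathcal S\cap\mathcal R_n|.$$
Theorem 2 implies that $|\mathcal R_n|$ is of order $n$. So fractions of $n$ and fractions of $|\mathcal R_n|$ agree up to a constant factor.

A program $e$ *reaches* $x$ if $\varphi_e$ is defined on all arguments below $x$. It *contradicts* a partial function $\psi$ if $\varphi_e$ and $\psi$ are both defined and different at some argument. A string $\sigma$ *refutes $e$ at* $x<|\sigma|$ if $\varphi_e(x)$ halts within $|\sigma|$ steps with a value other than $\sigma(x)$. Thus $e$ contradicts a total $f$ iff all long prefixes of $f$ refute $e$ somewhere. The *amalgam* of a finite set $E$ of programs is a program, computed from $E$, which on input $x$ returns the first value found among the $\varphi_e(x)$ with $e\in E$.

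A *machine* $M$ is a total computable map from strings to $\mathbb N$. We write $M(f){\downarrow}=v$ if $M(f[l])=v$ for almost all $l$. The criteria below are from [2, 6, 10]. Let $a\in\mathbb N\cup\{*\}$. An *$a$-variant* of $f$ is a partial function that is undefined or different from $f$ at no more than $a$ arguments (finitely many, if $a=*$).

- $\mathrm{Ex}^a(M)$ consists of the $f\in\mathcal R$ on which $M$ converges to a program for an $a$-variant of $f$.
- $\mathrm{Bc}^a(M)$ consists of the $f\in\mathcal R$ such that almost every $M(f[l])$ is a program for an $a$-variant of $f$.

$\mathbf{Ex}^a$ and $\mathbf{Bc}^a$ consist of the subclasses of such classes. The superscript $0$ is omitted. By [6], $\mathbf{Ex}^a\subseteq\mathbf{Bc}$ for every $a$.

We call a class *learnable* if it is in $\mathbf{Bc}^m$ for some $m\in\mathbb N$. **Team** is the collection of finite unions of learnable classes. The usual device of delaying outputs gives an effective list of pairs $(M_i,m_i)$ such that every learnable class is contained in some
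$$\mathcal B_i=\mathrm{Bc}^{m_i}(M_i).$$
Put $\mathcal U_j=\mathcal B_0\cup\dots\cup\mathcal B_j$. Every member of **Team** is contained in some $\mathcal U_j$.

## 3. RESULTS

We first extend Definition 1 to other criteria.

**Definition 2.** Let $\mathbf I$ be a collection of subclasses of $\mathcal R$. A class $\mathcal G\in\mathbf I$ is *$\varepsilon$-greatest for $\mathbf I$ along $Z$* if every $\mathcal S\in\mathbf I$ satisfies $\#_n(\mathcal S-\mathcal G)\le\varepsilon n$ for almost all $n\in Z$. A subclass of $\mathcal R$ is *immune* if its intersection with every learnable class is finite.

The first two proofs use a local form of the dichotomy in [5]. An *$i$-attack* on a binary string $\sigma$ is a binary string $\rho$ such that, for some $\tau$ with $\sigma\subseteq\tau\subseteq\rho$, there are $m_i+1$ arguments $x$ with
$$|\tau|\le x<|\rho|\quad\text{and}\quad\varphi_{M_i(\tau)}(x){\downarrow}\ne\rho(x).$$
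If an $i$-attack exists, a search will find one. Call $\sigma$ *$i$-dead* if there is no $i$-attack on it, and *$i$-live* if no binary $\tau\supseteq\sigma$ is $i$-dead. Both properties pass to binary extensions. Deadness is $K$-decidable, uniformly in $i$. For $0,1$-valued $f$ we have two facts.

**(A)** If $f$ has an $i$-dead prefix, then $f\notin\mathcal B_i$. Otherwise some later conjecture of $M_i$ on $f$ would have cofinite domain, and would yield an attack.

**(B)** If $f$ extends $i$-attacks on arbitrarily long prefixes of itself, then $f\notin\mathcal B_i$. Indeed, infinitely many conjectures then have more than $m_i$ errors.

**Theorem 1.** *There is a $\delta>0$ with the following property. Let $\mathbf I$ be $\mathbf{Ex}^a$ with $a\in\mathbb N\cup\{*\}$, or $\mathbf{Bc}^m$ with $m\in\mathbb N$. Every $\mathcal S\in\mathbf I$ has a superclass $\mathcal S'\in\mathbf I$ such that*
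$$\liminf_n\frac{\#_n(\mathcal S'-\mathcal S)}n>0\quad\text{and}\quad\limsup_n\frac{\#_n(\mathcal S'-\mathcal S)}n\ge\delta .$$

*Proof.* We count the functions supplied by the construction of [5]. A *plan* $\pi$ consists of an index $i$, a binary string $\sigma$, and a label "dead" or "live". For a dead plan, let $\theta_{\pi,j}=\sigma0^j10^\infty$. For a live plan, obtain $\theta_{\pi,j}$ by starting with $\sigma0^j1$ and repeatedly replacing the current string by the first $i$-attack found on it. These functions are partial computable uniformly in $\pi$ and $j$.

Choose $i$ with $\mathcal S\subseteq\mathcal B_i$. Either some string is $i$-dead, or the empty string is $i$-live. So there is a plan $\pi$ for $i$ whose label is true of its string $\sigma$. The functions $\theta_{\pi,j}$ are then total and distinct. By (A) or (B), they lie outside $\mathcal S$. Let $\mathcal S'$ be obtained by adding them to $\mathcal S$.

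Let $M$ witness $\mathcal S\in\mathbf I$. On input $\tau$, let $M'$ output a fixed program for $\theta_{\pi,j}$ if $\sigma0^j1\subseteq\tau\subseteq\theta_{\pi,j}$ for some $j$, and let it output $M(\tau)$ otherwise. Then $M'$ Ex-identifies every $\theta_{\pi,j}$, and it eventually agrees with $M$ on every other function. Hence $\mathcal S'\in\mathbf I$.

The Kolmogorov property, applied to $(\theta_{\pi,j})_j$, gives the first inequality. For the second, let $\pi_0,\pi_1,\dots$ effectively list each plan infinitely often. Put $\psi_j=\theta_{\pi_k,j}$ for $2^k\le j<2^{k+1}$, with $\psi_0$ empty. The constant $c$ for this sequence does not depend on $\mathcal S$. Whenever $\pi_k=\pi$, at least $2^k$ members of $\mathcal S'-\mathcal S$ have programs below $c2^{k+1}$. Take $\delta=1/(2c)$. □

So for these criteria no class is $0$-greatest along any $Z$. Also, for $\varepsilon<\delta$, no class is $\varepsilon$-greatest along the set of all sizes.

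In Theorem 1, the bound that holds at all large sizes depends on the machine. The next theorem has a single bound for all machines.

**Theorem 2.** *There is a $\gamma>0$ such that, for every $j$, we have $\#_n(\mathcal R-\mathcal U_j)\ge\gamma n$ for almost all $n$. Moreover, there is an immune class $\mathcal C$ with $\#_n\mathcal C\ge\gamma n$ for almost all $n$.*

*Proof.* Call a string *$i$-decided* if it is $i$-dead or $i$-live. We first produce many strings that are decided for many $i$. We then diagonalize above these strings without knowing which alternative holds.

**Claim 1.** There is a computable, length-preserving map $r\mapsto\alpha_r$ on binary strings with the following property. For every $j$ and almost all $k$, at least a third of the $r\in\{0,1\}^k$ are such that $\alpha_r$ is $i$-decided for all $i\le j$.

*Proof of Claim 1.* We use the fireworks method [13, 14, 17] relative to $K$. A procedure has oracles $K$ and $X$, where $X$ is an infinite sequence of fair random bits. From disjoint blocks of $X$ it reads independent numbers $d_i$, with $d_i$ uniform in $\{1,\dots,2^{i+2}\}$. It holds a binary string, initially empty, which it only ever extends. It works in stages and visits every $i$ infinitely often.

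Index $i$ carries out up to $d_i$ successive *trials*, the first beginning at its first visit. The *base* of a trial is the string held when the trial begins.

- Trials numbered below $d_i$ are *passive*. When $i$ is visited at a later stage $s$, the procedure checks whether the base has an $i$-dead extension of length at most $s$. If so, the next trial begins.
- Trial $d_i$ is *active*. All other work stops while the procedure searches for an $i$-dead extension of the base. If it finds one, that becomes the string held, and $i$ takes no further action.

Suppose that no search is endless. Then each $i$ either completes its active trial or stays forever in a passive trial. In the latter case the base of that trial is $i$-live. In both cases the string held is eventually $i$-decided.

Now fix all $d_{i'}$ with $i'\ne i$, and suppose that $d_i=d$ leads to an endless search by $i$. Then the base of trial $d$ is $i$-live. With any larger value of $d_i$, the run is the same until trial $d$ begins. That trial is then passive and never ends, so $i$ never searches. Hence at most one value of $d_i$ leads to an endless search by $i$. The probability that some search is endless is therefore at most $\sum_i2^{-i-2}=1/2$.

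For $|r|=k$, run the procedure for $k$ computation steps, with $X$ replaced by $r0^\infty$ and $K$ replaced by its first $k$ enumerated elements. Let $\alpha_r$ be the string then held, cut or padded with zeros to length $k$.

Suppose the true run on $X$ has no endless search. After finitely many steps it holds a string that is $i$-decided for all $i\le j$. For almost all $k$, the run defining $\alpha_{X[k]}$ reproduces those steps, so $\alpha_{X[k]}$ extends this string. This happens for a set of $X$ of measure at least $1/2$. The claim follows by Fatou's lemma. □

**Claim 2.** There are $0,1$-valued partial functions $\psi_{r,w}\supseteq\alpha_rrw$, uniformly partial computable in binary strings $r,w$ of equal length, with the following property. For each $r$ of length $k$, there are at least $2^k-k$ strings $w$ such that $\psi_{r,w}$ is total and lies outside $\mathcal B_i$ whenever $i<k$ and $\alpha_r$ is $i$-decided.

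*Proof of Claim 2.* Fix $r$. Each $w\in\{0,1\}^k$ owns a string, initially $\alpha_rrw$. The function $\psi_{r,w}$ is the union of the successive values of this string. For $I\subseteq\{0,\dots,k-1\}$ and $W\subseteq\{0,1\}^k$, the routine $\mathrm{Cycle}(I,W)$ repeats the following round forever.

> Append $0$ to the string of each $w\in W$. Then take the pairs $(i,w)\in I\times W$ in turn. Search for an $i$-attack on the string of $w$, interleaving the search with a fresh run of $\mathrm{Cycle}(I-\{i\},W-\{w\})$. When an attack is found, terminate that run and its subruns, keeping the extensions they have made. Replace the string of $w$ by the attack.

The recursion has depth at most $|I|$. A subrun never touches a string for which one of its ancestors is searching, so strings are only ever extended.

Start $\mathrm{Cycle}(\{0,\dots,k-1\},\{0,1\}^k)$. If it makes an endless search, pass to the accompanying subrun, and repeat. After at most $k$ such passages we arrive at a run $\mathrm{Cycle}(I^*,W^*)$ which is never terminated and whose own searches all succeed. Thus $|W^*|\ge2^k-k$. Each $i<k$ outside $I^*$ was removed by an endless search above $\alpha_r$, so for such $i$ the string $\alpha_r$ is not $i$-live.

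Let $w\in W^*$ and $i<k$. The run completes infinitely many rounds, so $\psi_{r,w}$ is total. If $\alpha_r$ is $i$-dead, apply (A). If it is $i$-live, then $i\in I^*$, and (B) applies. □

Give $\psi_{r,w}$ the number with binary expansion $1rw$, and assign the empty function to all other numbers. Let $c$ be the Kolmogorov constant of this sequence. The functions with $|r|=|w|=k$ are distinct and have programs below $2c\cdot4^k$. Fix $j$. By Claims 1 and 2, for almost all $k$ at least
$$\tfrac13\,2^k(2^k-k)\ge\tfrac14\,4^k$$
of them belong to $\mathcal R-\mathcal U_j$. Given a large $n$, choose $k$ with $2c\cdot4^k\le n<8c\cdot4^k$. This proves the first assertion, with $\gamma=1/(32c)$.

Choose $n_0<n_1<\cdots$ such that the bound for $j$ holds for all $n\ge n_j$. Put $\mathcal C=\bigcup_j(\mathcal R_{n_{j+1}}-\mathcal U_j)$. If $n_j\le n<n_{j+1}$, then $\#_n\mathcal C\ge\#_n(\mathcal R-\mathcal U_j)\ge\gamma n$. Also $\mathcal C\cap\mathcal B_i\subseteq\mathcal R_{n_i}$, so $\mathcal C$ is immune. □

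We come to the main result.

**Theorem 3.** *For every $\varepsilon>0$ there are a machine $M$ and sizes $n_0<n_1<\cdots$ such that*
$$\#_{n_j}\bigl(\mathcal U_j-\mathrm{Ex}(M)\bigr)\le\varepsilon n_j\quad\text{for all }j.$$
*In particular, $\mathrm{Ex}(M)$ is $\varepsilon$-greatest along $\{n_0,n_1,\dots\}$ for every $\mathbf{Ex}^a$, for every $\mathbf{Bc}^m$ with $m\in\mathbb N$, and for **Team**.*

*Proof.* A function can be Ex-identified from an upper bound on its least program [9]. The idea is that, at suitable sizes, any large number computed in the limit from $f$ can be turned into such a bound for most $f$ (Claim 5). For a Bc-machine, one such number is the count of its contradicted conjectures. Claim 7 supplies another when that count is small.

All tolerances below are positive rationals. A *scale* is an infinite $K$-decidable set of positive integers. For $P\subseteq\mathbb N\times\{1,\dots,t\}$, let $P_n=\{(p,i)\in P:p<n\}$. An *$\eta$-census of $P$ on $L$* assigns to each $n\in L$ an explicit finite set $V_n\subseteq P_n$ with $|P_n-V_n|\le\eta n$.

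The first claim is a known counting device; see [3, Theorem 3.1(c)].

**Claim 3.** Let $P$ be r.e. in an oracle $A$, let $L$ be an infinite $A$-decidable set of positive integers, and let $\eta>0$. Then $P$ has an $A$-computable $\eta$-census on some infinite $A$-decidable $L'\subseteq L$. When $A=\emptyset$, an index for $L'$ can be found from the data with oracle $\emptyset''$.

*Proof of Claim 3.* Since $|P_n|\le tn$, there is a largest integer $u\ge0$ such that $|P_n|\ge u\eta n$ for infinitely many $n\in L$. These $n$ form a set r.e. in $A$. Discard an initial segment containing the finitely many of them with $|P_n|\ge(u+1)\eta n$. Let $L'$ be an infinite $A$-decidable subset of the rest. For $n\in L'$, enumerate $P_n$ until at least $u\eta n$ elements have appeared, and let these form $V_n$.

When $A=\emptyset$, the oracle $\emptyset''$ finds $u$ and a suitable initial segment. The other steps are effective. □

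**Claim 4.** There is a scale $L_*$ such that, for all $t$, all r.e. $P\subseteq\mathbb N\times\{1,\dots,t\}$ and all $\eta>0$, the set $P$ has a computable $\eta$-census on some decidable superset of $L_*$.

*Proof of Claim 4.* This is the usual construction of a cohesive set from a high oracle; compare [12]. List all triples $(t,P,\eta)$ and apply Claim 3 to them successively, with $A=\emptyset$. We obtain infinite decidable sets $J_0\supseteq J_1\supseteq\cdots$, where $J_j$ carries a computable census for the $j$th triple. Their indices are computable in $\emptyset''$. So there is a $K$-computable $g$ such that $\lim_sg(j,s)$ is a program with domain $J_j$.

Using $K$, choose positive integers $x_0<x_1<\cdots$ as follows. To find $x_s$, search for an $s'\ge s$ and a number, larger than all earlier choices, that lies in $\operatorname{dom}\varphi_{g(j,s')}$ for every $j\le s$. The search ends because $J_s$ is infinite. Let $L_*=\{x_0,x_1,\dots\}$.

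For each $j$, almost all $x_s$ lie in $J_j$. Add the exceptions to $J_j$ and extend its census by a finite table. □

**Claim 5.** Let $F_1,\dots,F_t$ be machines, $L$ a scale, and $\eta>0$. There are a number $b$, a scale $L'\subseteq L$ and a machine $M$ with the following property. For each $n\in L'$, the machine $M$ Ex-identifies all but at most $\eta n$ of those $f\in\mathcal R_n$ for which some $F_i(f){\downarrow}>b$.

*Proof of Claim 5.* Say that $(p,i)$ has *value* $v$ if $p$ reaches some $l$ such that $F_i(\varphi_p[l'])=v$ for every $l'\ge l$ that $p$ reaches. This is a $\Sigma_2$ relation, and a pair has at most one value. For total $\varphi_p$ it says that $F_i(\varphi_p){\downarrow}=v$.

Let $P$ be the set of pairs that have a value. It is r.e. in $K$, and $K$ finds the value of any of its members. By Claim 3, $P$ has a $K$-computable $(\eta/2)$-census $(V_n)$ on a scale $L_1\subseteq L$.

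There is a $b$ such that, for every $v>b$, infinitely many $n\in L_1$ satisfy
$$\text{at most }\eta n/2\text{ pairs in }V_n\text{ have a value strictly between }b\text{ and }v.\tag{1}$$
Otherwise we could choose $b_0<b_1<\cdots$ so that each open interval $(b_k,b_{k+1})$ contains the values of more than $\eta n/2$ pairs in $V_n$, for almost all $n\in L_1$. Taking more than $2t/\eta$ intervals would contradict $|V_n|\le tn$.

Fix such a $b$. For $v=b+1,b+2,\dots$, let $\beta(v)$ be the least $n\in L_1$ that satisfies (1) and exceeds all earlier values of $\beta$. Then $\beta$ is increasing and $K$-computable, so its range $L'$ is a scale. Let $(\beta_s)$ be a computable approximation to $\beta$.

On input $\sigma$, the machine $M$ considers those $i$ with $F_i(\sigma)>b$, and outputs $0$ if there are none. Otherwise it selects the one whose output has been unchanged for longest along $\sigma$, preferring the least $i$ in a tie. It outputs the amalgam of the programs below $\beta_{|\sigma|}(F_i(\sigma))$ that $\sigma$ does not refute.

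Suppose that some $F_i(f){\downarrow}>b$. Machines that change their output infinitely often on $f$ are eventually never selected. So the selection settles on an $i$ with $F_i(f){\downarrow}=u>b$. The amalgamated set then settles on the set of programs below $\beta(u)$ that do not contradict $f$. Hence $M$ Ex-identifies $f$ provided that $f\in\mathcal R_{\beta(u)}$.

Now let $n=\beta(v)$, and let such an $f$ have a program $p<n$. If $M$ fails on $f$, then $b<u<v$. So $(p,i)$ either belongs to $P_n-V_n$ or is among the pairs counted in (1). There are at most $\eta n$ such pairs. □

The next claim is the combinatorial step that lets us handle Bc-machines.

**Claim 6.** Let $T$ be an r.e. set of pairs $(D,x)$, where $D$ is an explicit finite set of programs. Suppose that, for each $(D,x)\in T$, some member of $D$ fails to reach $x$. Then there is a $K$-decidable set $Y$, containing no program for a total function, that meets $D$ for every $(D,x)\in T$.

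*Proof of Claim 6.* Define $Y$ by recursion. Put $e$ into $Y$ iff there is a $(D,x)\in T$ with $e\in D$ such that

- no member of $D$ smaller than $e$ is in $Y$, and
- every member of $D$ larger than $e$ reaches $x$.

Given $Y\cap[0,e)$, this is a $\Sigma_1$ question. So $Y$ is $K$-decidable.

For $(D,x)\in T$, let $e^*$ be the largest member of $D$ that fails to reach $x$. Either a smaller member of $D$ is in $Y$, or the definition puts $e^*$ into $Y$. So $D\cap Y$ has a member that is at most $e^*$.

Finally, suppose that $(D,x)$ witnesses $e\in Y$. The second condition gives $e^*\le e$. The first says that $e$ is the least member of $D\cap Y$, so $e\le e^*$. Thus $e=e^*$, and $\varphi_e$ is not total. □

For a machine $H$, let $\mathrm{err}_H(f)$ be the number of $l$ such that $H(f[l])$ contradicts $f$. This number is finite when $f\in\mathrm{Bc}(H)$.

**Claim 7.** For every machine $H$, number $b$ and $\eta>0$, there is a machine $G$ that converges on every $f\in\mathrm{Bc}(H)$ and has the following property. For every $c$ and almost all $n\in L_*$,
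$$\#_n\{f\in\mathrm{Bc}(H):\mathrm{err}_H(f)\le b\text{ and }G(f)\le c\}\le\eta n .$$

*Proof of Claim 7.* For a program $q$, let $E(q)$ be the set of $l$ such that $q$ reaches $l$ and $H(\varphi_q[l])$ contradicts $\varphi_q$. These sets are uniformly r.e. Hence
$$P=\{(q,j):1\le j\le b+1\text{ and }|E(q)|\ge j\}$$
is r.e. By Claim 4, it has a computable $(\eta/2)$-census $(V_n)$ on a decidable set $J\supseteq L_*$.

For $n\in J$ and $q<n$, take the largest $j$ with $(q,j)\in V_n$, or $j=0$ if there is none. Let $E_n(q)$ consist of the first $j$ elements enumerated into $E(q)$. This finite set is computable from $n$ and $q$. If $j\le b$ and $E_n(q)\ne E(q)$, then $(q,j+1)\in P_n-V_n$. Therefore
$$\text{at most }\eta n/2\text{ programs }q<n\text{ have }|E_n(q)|\le b\text{ and }E_n(q)\ne E(q).\tag{2}$$

Let $T$ be the set of pairs $(D,x)$ for which there are an $n\in J$ and a set $Q\subseteq[0,n)$ satisfying the following conditions.

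1. $|Q|>\eta n/2+|D|$.
2. Each $q\in Q$ reaches $x$, and the strings $\varphi_q[x]$ are pairwise distinct.
3. For each $q\in Q$, we have $|E_n(q)|\le b$, and there is an $l_q\le x$ with $l_q\notin E_n(q)$ and $H(\varphi_q[l_q])\in D$.

The set $T$ is r.e. Suppose that $(D,x)\in T$ and that every member of $D$ reaches $x$. By condition 2, each member of $D$ contradicts $\varphi_q$ for all but at most one $q\in Q$. So more than $\eta n/2$ of the $q\in Q$ are such that every member of $D$ contradicts $\varphi_q$. For these $q$ we have $l_q\in E(q)-E_n(q)$, contrary to (2). Thus Claim 6 applies. Let $Y$ be the set it gives, and let $(Y_s)$ be a computable approximation to $Y$.

On input $\sigma$, the machine $G$ finds the shortest $\tau\subseteq\sigma$ such that $H(\tau)\notin Y_{|\sigma|}$ and $\sigma$ does not refute $H(\tau)$. It outputs $H(\tau)$, or $0$ if there is no such $\tau$.

Let $f\in\mathrm{Bc}(H)$. Some conjecture of $H$ on $f$ computes $f$, and so lies outside $Y$. Hence $G$ converges on $f$ to the first conjecture $H(f[l])$ that is outside $Y$ and does not contradict $f$.

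Fix $c$, and let $D=[0,c]-Y$. Suppose that for some $n\in L_*$ the count in the claim exceeds $\eta n/2+c+1$. Form $Q$ by choosing one program $q<n$ for each function counted. For each such $q$ we have $|E_n(q)|\le|E(q)|\le b$. Also $G(\varphi_q)=H(\varphi_q[l_q])\in D$ for some $l_q\notin E(q)$. So conditions 1–3 hold for large $x$, and $(D,x)\in T$. This is impossible, since $D$ misses $Y$. The count is therefore at most $\eta n/2+c+1$, which is at most $\eta n$ for large $n$. □

The following is due to Daley [7]. We include the short proof.

**Claim 8.** Every class $\mathrm{Bc}^m(H)$ is contained in a union of $m+1$ classes in $\mathbf{Bc}$.

*Proof of Claim 8.* For $j\le m$, define $H_j(\sigma)$ as follows. Collect the conjectures $H(\tau)$, for $\tau\subseteq\sigma$, that $\sigma$ refutes at exactly $j$ arguments. Output a program that follows $\sigma$ below $|\sigma|$ and follows their amalgam elsewhere.

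Let $f\in\mathrm{Bc}^m(H)$. Let $d(l)$ be the number of arguments at which $H(f[l])$ halts with a wrong value, and let $j=\limsup_ld(l)\le m$. For long $\sigma\subseteq f$, the finitely many conjectures with $d(l)>j$ are not collected. Every collected conjecture therefore has all its wrong values below $|\sigma|$. Some conjecture with $d(l)=j$ has cofinite domain. For long $\sigma$ it is collected and is defined from $|\sigma|$ on. Hence $f\in\mathrm{Bc}(H_j)$. □

**Claim 9.** Let $\mathcal S\in\mathbf{Team}$, let $L\subseteq L_*$ be a scale, and let $\zeta>0$. There are a machine $M'$ and a scale $L'\subseteq L$ such that $\#_n(\mathcal S-\mathrm{Ex}(M'))\le\zeta n$ for all $n\in L'$.

*Proof of Claim 9.* By Claim 8, $\mathcal S\subseteq\mathrm{Bc}(H_1)\cup\dots\cup\mathrm{Bc}(H_t)$ for some machines $H_i$. Put $\eta=\zeta/(t+3)$. Let $F_i(\sigma)$ be the number of $\tau\subseteq\sigma$ such that $\sigma$ refutes $H_i(\tau)$. Then $F_i(f){\downarrow}=\mathrm{err}_{H_i}(f)$ for $f\in\mathrm{Bc}(H_i)$.

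We take three steps, each with tolerance $\eta$.

- Apply Claim 5 to $F_1,\dots,F_t$ and $L$. This gives a number $b$, a scale $L_1\subseteq L$ and a machine $G_0$.
- Apply Claim 7 to each $H_i$ with this $b$. This gives machines $G_1,\dots,G_t$.
- Apply Claim 5 to $G_0,G_1,\dots,G_t$ and $L_1$. This gives a number $c$, a scale $L_2\subseteq L_1$ and a machine $M'$.

Let $n\in L_2$ be large. Every $f\in(\mathcal S\cap\mathcal R_n)-\mathrm{Ex}(M')$ lies in some $\mathrm{Bc}(H_i)$, and so falls under one of four cases.

*Case (1).* One of $G_0,\dots,G_t$ converges on $f$ to a number above $c$. By the third step, there are at most $\eta n$ such $f$.

*Case (2).* $\mathrm{err}_{H_i}(f)>b$ and $f\notin\mathrm{Ex}(G_0)$. By the first step, there are at most $\eta n$ such $f$ in all.

*Case (3).* $f\in\mathrm{Ex}(G_0)$ and $G_0(f)\le c$. There are at most $c+1\le\eta n$ such $f$.

*Case (4).* $\mathrm{err}_{H_i}(f)\le b$ and $G_i(f)\le c$. By the second step, there are at most $\eta n$ such $f$ for each $i$.

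The total is at most $(t+3)\eta n=\zeta n$. Let $L'$ be a sufficiently late tail of $L_2$. □

It remains to make one machine serve for all $\mathcal S$. Let
$$\lambda=\sup_{M,L}\ \liminf_{n\in L}\frac{\#_n\mathrm{Ex}(M)}n ,$$
where $M$ ranges over machines and $L$ over scales contained in $L_*$. Then $\lambda\le1$. Fix $M$ and $L$ for which the lower limit exceeds $\lambda-\varepsilon/3$.

Given $j$, apply Claim 9 to $\mathcal S=\mathrm{Ex}(M)\cup\mathcal U_j$, this $L$, and $\zeta=\varepsilon/3$. We obtain $M'$ and $L'$. By the definition of $\lambda$, infinitely many $n\in L'$ have $\#_n\mathrm{Ex}(M')\le(\lambda+\varepsilon/3)n$. For all large such $n$,
$$\#_n\mathcal S\le(\lambda+2\varepsilon/3)n\quad\text{and}\quad\#_n\mathrm{Ex}(M)\ge(\lambda-\varepsilon/3)n .$$
Since $\mathrm{Ex}(M)\subseteq\mathcal S$, subtraction gives $\#_n(\mathcal U_j-\mathrm{Ex}(M))\le\varepsilon n$. Choose $n_j$ among these $n$, larger than all earlier choices. □

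**Corollary.** *For every $\varepsilon>0$ there are a class $\mathcal G\in\mathbf{Ex}$ and an immune class $\mathcal C$ such that $\#_n(\mathcal R-(\mathcal G\cup\mathcal C))\le\varepsilon n$ for infinitely many $n$. For $\varepsilon<\gamma$, the class $\mathcal C$ cannot be omitted.*

*Proof.* With the notation of Theorem 3, take $\mathcal G=\mathrm{Ex}(M)$ and $\mathcal C=\bigcup_j(\mathcal R_{n_j}-\mathcal U_j)$. The class $\mathcal B_i$ meets only the terms with $j<i$, so $\mathcal C$ is immune. The last assertion follows from Theorem 2. □

Theorem 3 uses only that $\varphi$ is acceptable. The functions built for Theorems 1 and 2 are $0,1$-valued, so all three theorems also hold when $\mathcal R$ is restricted to $0,1$-valued functions.

By Pitt's theorem [16], a class that is Ex- or Bc-identified with a fixed positive probability is a finite union of deterministically identifiable classes. So Theorems 2 and 3 cover such probabilistic machines as well. Neither theorem extends to $\mathbf{Bc}^*$, because $\mathcal R\in\mathbf{Bc}^*$ by Harrington's theorem in [6].

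## 4. RELATED WORK AND FURTHER PROBLEMS

Jain, Kötzing and Stephan [11] settled the algorithmic questions left open in [5]. They showed that no single procedure improves all Ex-machines that learn non-dense classes, and that two procedures between them improve every Ex-machine. Their subject is how improvements can be found, whereas ours is their size.

Fortnow et al. [8] compared learnable classes and their complements by effective measure and category. Those notions do not count programs. We know of no counterpart to Theorem 3 in that setting. The strictness of the anomaly and team hierarchies [6, 7, 19] concerns exact inclusion, and Theorem 3 bounds the size of all these separations at once along one sequence of sizes.

Counting in an optimal numbering goes back to Lynch [15] and Schnorr [18]. The closest quantitative results concern the halting problem, and are collected and extended by Bienvenu, Desfontaines and Shen [3, Theorem 3.1]. Every algorithm for the halting problem has a positive lower error rate, and an upper error rate above a universal constant. Theorem 1 follows the same pattern. The lower error rate can be made arbitrarily small if the algorithm may give wrong answers. For effectively optimal machines, it cannot if wrong answers are forbidden. Theorem 2 shows that learning has such a barrier even though a learner may behave arbitrarily on the functions it misses.

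Three problems remain open.

1. The sizes in Theorem 3 are chosen by the proof. Can they be found inside any prescribed infinite set?
2. Is $\sup_M\limsup_n\#_n\mathrm{Ex}(M)/|\mathcal R_n|$ equal to the corresponding supremum for Bc in every Kolmogorov numbering? By Theorem 2, both are less than $1$.
3. For which oracles does the first of these suprema become $1$? High oracles suffice, since they permit Ex-identification of all of $\mathcal R$ [1].

## REFERENCES

1. L. Adleman and M. Blum, Inductive inference and unsolvability, *J. Symbolic Logic* **56** (1991), 891–900.
2. J. Bārzdiņš, Two theorems on the limiting synthesis of functions, in *Theory of Algorithms and Programs*, Vol. 1, Latvian State University, 1974, 82–88 (in Russian).
3. L. Bienvenu, D. Desfontaines, and A. Shen, Generic algorithms for halting problem and optimal machines revisited, *Logical Methods in Computer Science* **12** (2016); arXiv:1505.00731.
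4. L. Blum and M. Blum, Toward a mathematical theory of inductive inference, *Inform. and Control* **28** (1975), 125–155.
5. J. Case and M. Fulk, Maximal machine learnable classes, *J. Comput. System Sci.* **58** (1999), 211–214.
6. J. Case and C. Smith, Comparison of identification criteria for machine inductive inference, *Theoret. Comput. Sci.* **25** (1983), 193–220.
7. R. Daley, On the error correcting power of pluralism in BC-type inductive inference, *Theoret. Comput. Sci.* **24** (1983), 95–104.
8. L. Fortnow, R. Freivalds, W. Gasarch, M. Kummer, S. Kurtz, C. Smith, and F. Stephan, Measure, category and learning theory, in *ICALP 1995*, Lecture Notes in Computer Science **944**, Springer, 1995.
9. R. Freivalds and R. Wiehagen, Inductive inference with additional information, *Elektron. Informationsverarb. Kybernet.* **15** (1979), 179–185.
10. E. M. Gold, Language identification in the limit, *Inform. and Control* **10** (1967), 447–474.
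11. S. Jain, T. Kötzing, and F. Stephan, Enlarging learnable classes, *Inform. and Comput.* **251** (2016), 194–207; conference version in *ALT 2012*.
12. C. Jockusch and F. Stephan, A cohesive set which is not high, *Math. Logic Quart.* **39** (1993), 515–530.
13. S. Kautz, *Degrees of Random Sets*, Ph.D. thesis, Cornell University, 1991.
14. S. Kurtz, *Randomness and Genericity in the Degrees of Unsolvability*, Ph.D. thesis, University of Illinois, 1981.
15. N. Lynch, Approximations to the halting problem, *J. Comput. System Sci.* **9** (1974), 143–150.
16. L. Pitt, Probabilistic inductive inference, *J. Assoc. Comput. Mach.* **36** (1989), 383–433.
17. A. Rumyantsev and A. Shen, Probabilistic constructions of computable objects and a computable version of Lovász local lemma, arXiv:1305.1535.
18. C. P. Schnorr, Optimal enumerations and optimal Gödel numberings, *Math. Systems Theory* **8** (1974), 182–191.
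19. C. Smith, The power of pluralism for automatic program synthesis, *J. Assoc. Comput. Mach.* **29** (1982), 1144–1165.
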